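# For Almost Every H, Testing Induced H-Freeness Requires a Tower of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of deciding, by adjacency queries, whether a graph has no induced copy of a fixed graph $H$ or is $\epsilon$-far from every such graph. For a general $H$, the known testers rest on the induced removal lemma, and their query complexity is a tower of exponents of height $\mathrm{poly}(1/\epsilon)$. To our knowledge, the best previous lower bounds are quasi-polynomial in $1/\epsilon$.

We show that the tower is unavoidable for almost every $H$, that is, for a fraction of the $n$-vertex graphs which tends to 1 with $n$. For such $H$, for small enough $\epsilon$ and on large enough inputs, the query complexity of every tester is at least a tower of height $\Omega(1/\sqrt\epsilon)$. This holds for adaptive testers with two-sided error. The same lower bound holds for the induced removal lemma itself, and it matches the upper bound of Conlon and Fox up to the degree of the polynomial in the height.

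# Chapter 1. Introduction

This paper concerns the following question.

> Fix a graph $H$. Suppose that more than $\epsilon N^2$ vertex pairs of an $N$-vertex graph must be changed in order to obtain a graph with no induced copy of $H$. How rare can the induced copies of $H$ be, and how many queries does it take to notice that the graph is defective?

Goldreich, Goldwasser and Ron [GGR96] initiated the testing of graph properties, and showed that colorability, cliques and cuts are testable with $\mathrm{poly}(1/\epsilon)$ queries. In their Section 3.7.3 they record a tester of a very different kind. It is due to Alon, tests for the absence of a fixed subgraph, and uses the Regularity Lemma. Its cost is a tower of $\mathrm{poly}(1/\epsilon)$ exponents, and they raise the issue of whether this can be avoided.

Alon, Fischer, Krivelevich and Szegedy [AFKS00] obtained the corresponding result for induced subgraphs. Their *induced removal lemma* states that a graph which is $\epsilon$-far from being induced $H$-free has at least $\delta N^{|V(H)|}$ induced copies of $H$, where $\delta=\delta_H(\epsilon)>0$. Conlon and Fox [CF12] showed that $1/\delta$ may be taken to be a tower of height $\mathrm{poly}(1/\epsilon)$. In the other direction, Alon and Shapira [AS06] proved that $1/\delta\ge(1/\epsilon)^{\Omega(\log(1/\epsilon))}$ for all but a few $H$. It was thus unclear whether the towers belong to the problem or only to the method.

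## 1.1 Our Results

We show that they belong to the problem. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. There is an absolute constant $c>0$ such that the following hold for almost every graph $H$, for all $\epsilon\le\epsilon_0(H)$ and all $N\ge N_0(H,\epsilon)$, where $M=\mathrm{tow}(\lfloor c/\sqrt\epsilon\rfloor)$.

**Removal** (Theorem 3.1). Some $N$-vertex graph is $\epsilon$-far from being induced $H$-free, and yet has at most $N^{|V(H)|}/M$ induced copies of $H$.

**Testing** (Theorem 3.2). Every $\epsilon$-tester for induced $H$-freeness of $N$-vertex graphs makes at least $M$ queries, even if it is adaptive and has two-sided error.

We note two consequences.

- Together with [CF12], the results show that for almost every $H$ the query complexity is a tower of height $(1/\epsilon)^{\Theta(1)}$.
- For copies that need not be induced, Fox [Fox11] reduced the height of the tower to $O_H(\log(1/\epsilon))$. No such improvement is possible in the induced case.

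The graphs $H$ to which the proof applies are very large. We prove nothing about small $H$, or about the non-induced removal lemma.

OUR TECHNIQUES. Forbidding an induced subgraph can *force* an edge, since it can express a rule of the form "if these pairs are adjacent then so is that one". We construct a graph in which every copy of $H$ uses an edge from an extremely sparse set. We then show that every small modification which obeys the rules must keep one of these edges.

A single exponential is obtained as follows. Each vertex holds a string of length $s$, which is written in its adjacencies to $s$ large sets of *probes*. An edge to a vertex of *stage* $i$ asserts that the two strings agree on their first $i$ symbols. A rule of bounded size derives the edges of stage $i+1$ from those of stage $i$ and from the probes. The edges of the last stage join equal strings, and so have density $2^{-s}$. However, the derivation is stopped by discarding one stage or one set of probes, and this limits $s$ to $\mathrm{poly}(1/\epsilon)$.

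To obtain a tower, we use the equality test for short strings to run the derivation on exponentially longer strings, and we repeat this $\Theta(1/\sqrt\epsilon)$ times. Now $s$ is far larger than $1/\epsilon$, so no step may rely on a small set of vertices. Three devices achieve this.

1. The strings are encoded by a code with local checks. Hence a slightly damaged string which obeys the rules is not damaged at all.
2. The stage is an attribute of a *pair* of vertices: it is given by inner products of short strings that they hold. Hence no stage can be eliminated by discarding few vertices.
3. The rules verify equations between these inner products by consulting addition and multiplication tables. The equations are randomly masked, so the verification survives the loss of a small fraction of the table entries.

## 1.2 Other Related Work

LOWER BOUNDS FOR REMOVAL LEMMAS. The quasi-polynomial bounds of [RS78, Alo02, AS06] come from dense sets of integers with no nontrivial solutions to a linear equation. The graphs $H$ for which induced $H$-freeness is polynomially testable were determined in [AS06, AF15], except for the 4-cycle and its complement; see also the recent preprint [Pre26]. If *infinitely* many graphs are forbidden, then one-sided error testers may need arbitrarily many queries [AS08]. There the difficulty is written into the forbidden family, whereas we forbid one fixed graph. The area is surveyed in [GS25], and [CSY26] characterizes the complexity of one-sided testing in terms of containers.

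OTHER TOWER-TYPE BOUNDS. Gowers [Gow97] showed that regular partitions may require a tower of parts. This does not give a lower bound for the applications of the Regularity Lemma. An arithmetic application that does require a tower was found by Fox, Pham and Zhao [FPZ23].

SOURCES OF THE TOOLS. Levels of exponentially growing size appear in [Gow97]. Our code is an expander code [Tan81, SS96]. The masking of table lookups is the self-correction idea of Blum, Luby and Rubinfeld [BLR93]. The mixing property of inner products is standard (cf. [CG88]). A fixed set of local rules that sustains a fault-tolerant hierarchy is reminiscent of the cellular automata of Gács [Gac86] and of the tilings of [DRS12].

# Chapter 2. General Definitions and Observations

## 2.1 Definitions

Graphs are simple and undirected, and $\mathrm{Nb}(v)$ is the set of neighbors of $v$. An $N$-vertex graph is *$\epsilon$-far* from a property if more than $\epsilon N^2$ unordered pairs must be changed to obtain the property. An *$\epsilon$-tester* is given $N$ and makes adjacency queries. It must accept graphs having the property, and reject $\epsilon$-far graphs, each with probability at least $2/3$.

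A *typed graph* is a graph in which each vertex has a type, taken from a fixed finite set. A set of vertices is *rainbow* if its members have distinct types.

**Definition 2.1.1** (faithful maps): *A map $\phi:V(F)\to V(\Gamma)$ is* faithful *if, for all $u,v\in V(F)$, the vertices $u,v$ are adjacent in $F$ exactly when $\phi(u),\phi(v)$ are adjacent in $\Gamma$. It need not be injective. A faithful map between typed graphs must also preserve types.*

**Definition 2.1.2** (generic graphs): *A graph $H$ is* $h$-generic *if it contains every graph on at most $h$ vertices as an induced subgraph, and the following hold for every $S\subseteq V(H)$ that induces a 4-colorable subgraph.*

1. *The sets $\mathrm{Nb}(v)\setminus S$, for $v\in V(H)$, are nonempty and pairwise distinct.*
2. *The graph $H-S$ is connected.*
3. *The only faithful map from $H-S$ to $H$ is the inclusion.*

**Proposition 2.1** *For every $h$, the fraction of graphs on $\{1,\dots,n\}$ that are $h$-generic tends to 1 as $n\to\infty$.*

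The proof is routine and appears in Appendix A.

## 2.2 A Code Whose Checks Do Not Depend on Its Length

Let $p$ be a prime. We call the elements of $\mathbb F_p^2$ *positions*. Consider the 8-regular multigraph on the positions given by the maps

$$(u_1,u_2)\mapsto(u_1+2u_2,\,u_2),\quad(u_1+2u_2+1,\,u_2),\quad(u_1,\,u_2+2u_1),\quad(u_1,\,u_2+2u_1+1)$$

and their inverses. We use the following known fact: the second largest eigenvalue of its adjacency matrix is at most $5\sqrt2$ ([GG81]; see [HLW06, Thm. 8.2]).

Add eight copies of the identity to these eight maps. On functions of mean zero, the resulting averaging operator has its eigenvalues in $[0,0.95]$. Let $A_1,\dots,A_\Delta$ list all compositions of 50 of the sixteen maps, so that $\Delta=2^{200}$. The $A_i$ are affine bijections whose integer coefficients do not depend on $p$. Let $K\ge1$ be an integer bounding the absolute values of these coefficients. Since $0.95^{50}<1/8$, all sets of positions $S,S'$ satisfy

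$$\frac1\Delta\,\bigl|\{(u,i):u\in S',\ A_iu\in S\}\bigr|\ \le\ \frac{|S||S'|}{p^2}+\frac18\sqrt{|S||S'|}\,.\tag{2.1}$$

Let $\mathbb K$ be the field with $\Delta$ elements. Let $C_0\subseteq\mathbb K^\Delta$ be the Reed–Solomon code of dimension $3\Delta/4$; its distance exceeds $\Delta/4$. We identify $\mathbb K^\Delta$ with $\{0,1\}^B$, where $B=200\Delta$. Let $\mathcal C_p$ consist of all $\xi:\mathbb F_p^2\to\mathbb K^\Delta$ which pass, at every position $u$, the check

$$\xi(u)\in C_0\quad\text{and}\quad\tilde\xi(u):=\bigl(\xi(A_1u)_1,\dots,\xi(A_\Delta u)_\Delta\bigr)\in C_0.\tag{2.2}$$

**Lemma 2.2.1** *The code $\mathcal C_p$ has at least $2^{p+1}$ words, and any two of them differ in at least $p^2/8$ positions.*

**Proof:** The code is $\mathbb K$-linear, with $\Delta p^2$ unknowns and $\Delta p^2/2$ equations. This gives the bound on its size.

Let $\xi\ne0$ be a codeword. Let $S$ and $S'$ be the supports of $\xi$ and $\tilde\xi$, and let $s=\max(|S|,|S'|)$. The entries of $\tilde\xi$ are a permutation of those of $\xi$. Hence, by the distance of $C_0$, at least $\Delta s/4$ of them are nonzero. Each nonzero entry $\tilde\xi(u)_i$ has $u\in S'$ and $A_iu\in S$. By Eq. (2.1) we get $s/4\le|S|s/p^2+s/8$, and so $|S|\ge p^2/8$. ■

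**Definition 2.2.2** (short relations): *A* short relation *between positions $u,u'$ is an equation*
$$\alpha_0+\alpha_1u_1+\alpha_2u_2+\alpha_3u'_1+\alpha_4u'_2=0,$$
*where the $\alpha_i$ are integers of absolute value at most $K$ and $(\alpha_1,\dots,\alpha_4)\ne0$.*

A short relation makes sense over every prime field. Each of the statements $u'=u$, $u'=A_iu$, $u=(0,0)$ and $u=(-1,-1)$ is a conjunction of short relations.

We order the positions lexicographically, viewing $\mathbb F_p$ as $\{0,\dots,p-1\}$. We say that $u'$ *follows* $u$ if either $u'=u+(0,1)$, or $u_2=-1$ and $u'=u+(1,1)$. Each alternative is a conjunction of short relations. Every position other than $(0,0)$ follows its predecessor. Also, whether or not a coordinate wraps around,

$$\text{if } u' \text{ follows } u, \text{ then every position smaller than } u' \text{ is at most } u.\tag{2.3}$$

## 2.3 Addressing Positions by Pairs

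For $a,b\in\mathbb F_p^{20}$ define the position

$$Q(a,b)=\Bigl(\sum_{i=1}^{10}a_ib_i,\ \sum_{i=11}^{20}a_ib_i\Bigr).$$

Expectations and $L_2$-norms below refer to the uniform distribution.

**Lemma 2.3.1** *For all $g,g':\mathbb F_p^{20}\to\mathbb R$ and every position $u$,*
$$\Bigl|\,\mathbb E_{a,b}\bigl[g(a)g'(b)\mathbf 1_{Q(a,b)=u}\bigr]-p^{-2}\,\mathbb Eg\cdot\mathbb Eg'\,\Bigr|\le p^{-5}\|g\|\,\|g'\|.$$

**Proof:** Write $\mathbf 1_{Q=u}=p^{-2}\sum_{\theta\in\mathbb F_p^2}e^{2\pi i\,\theta\cdot(Q-u)/p}$. The term $\theta=0$ gives the main term. The operator with kernel $e^{2\pi i\,\theta\cdot Q(a,b)/p}$ is a tensor product of two operators on $L_2(\mathbb F_p^{10})$. The $l$-th of them has norm 1 if $\theta_l=0$, and by Parseval's identity it has norm $p^{-5}$ otherwise. Thus each $\theta\neq0$ contributes at most $p^{-7}\|g\|\|g'\|$. ■

**Definition 2.3.2** (typical vectors): *Let $g:\mathbb F_p^{20}\to[0,1]$. A vector $a$ is* typical for *$g$ if every position $u$ satisfies $\mathbb E_b[g(b)\mathbf 1_{Q(a,b)=u}]\ge(\mathbb Eg-\frac18)\,p^{-2}$.*

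**Corollary 2.3.3** *At most a $64p^{-4}$ fraction of the vectors are not typical for $g$.*

**Proof:** Let $\mu$ be the density of the set of vectors that fail for a given $u$. Applying Lemma 2.3.1 to its indicator and to $g$ gives $\mu p^{-2}/8\le p^{-5}\sqrt\mu$. Hence $\mu\le64p^{-6}$. Now sum over $u$. ■

# Chapter 3. Testing Induced H-Freeness

In this chapter we prove the following two theorems. In both, $h$ and $c>0$ are absolute constants, $H$ is any $h$-generic graph, $0<\epsilon\le\epsilon_0(H)$, $N\ge N_0(H,\epsilon)$, and $M=\mathrm{tow}(\lfloor c/\sqrt\epsilon\rfloor)$. By Proposition 2.1 they apply to almost every graph.

**Theorem 3.1** *There exist an $N$-vertex graph $G$ which is $\epsilon$-far from being induced $H$-free, and a set of at most $N^2/M$ edges of $G$, such that every induced copy of $H$ contains an edge of this set. In particular, at most $N^{|V(H)|}/M$ vertex sets of $G$ induce $H$.*

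**Theorem 3.2** *Every $\epsilon$-tester for induced $H$-freeness of $N$-vertex graphs has query complexity at least $M$.*

ORGANIZATION OF THIS CHAPTER. Section 3.1 constructs a typed graph, which does not depend on $H$. Section 3.2, the main part of the proof, shows that certain very sparse edges of this graph survive every small modification that is locally consistent with it. Section 3.3 uses $H$ to enforce local consistency, and proves Theorem 3.1. Section 3.4 proves Theorem 3.2.

THE CONSTANTS. With $\Delta,B,K$ as in Section 2.2, set

$$J=(\Delta+1)B,\qquad L=164K,\qquad\gamma=\frac1{2L},\qquad\eta=\frac{\gamma}{20000B},$$

$$n_1=2J+LJ^2(2K+1)^5,\qquad h=2000\,n_1^2.$$

Let $p_0$ be a prime greater than $10^4hB$. For $k\ge1$, let $p_k$ be a prime between $2^{p_{k-1}}$ and $2^{p_{k-1}+1}$. From now on $\mathbb F_k$ denotes the field with $p_k$ elements. Using Lemma 2.2.1, fix an arbitrary injection $\mathrm{Enc}_k:\mathbb F_k\to\mathcal C_{p_{k-1}}$.

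## 3.1 The Typed Graph

We define an infinite typed graph $\Gamma$. It has *main vertices* and *markers*.

**Main vertices.** These are divided into finite *parts*. There is one part for every choice of a *level* $k\ge1$, a *side* in $\{+,-\}$, a *shade* in $[h]$, and a *kind* and *index* from the table below. A vertex of level $k$ has *registers* $r_0,\dots,r_{k-1}$, where $r_i\in\mathbb F_i^{20}$ is arbitrary. Unless it is a probe, it also has a register $r_k\in\mathbb F_k^{20}$ of a restricted form. Each part has one vertex for every permitted list of registers.

| kind | index | the register $r_k$ |
|---|---|---|
| probe | $(f,\beta)\in[20]\times[B]$ | absent |
| comparator | $f\in[20]$ | $(v,\dots,v)$, where $v\in\mathbb F_k$ |
| name | $f\in[20]$ | $(v,\dots,v)$, where $v\in\mathbb F_k$ |
| table | none | $(a,\,b,\,a+b,\,ab,\,a,\dots,a)$, where $a\in\mathbb F_k$, $b\in\mathbb F_k^*$ |

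We call $v$ the *value* of the comparator or name. A *fiber* of level $k$ is either a whole probe part of level $k$, or the set of vertices having a given $r_k$ in some other part of level $k$. Thus every fiber of level $k$ is in bijection with the set of all lists $(r_0,\dots,r_{k-1})$.

The *type* of a main vertex consists of its side, shade, kind, index and register $r_0$. It does not include the level, so there are finitely many types. The only purpose of the shades is to let us pick rainbow sets.

**Edges between main vertices.** We *rank* the main vertices by level, and within a level in the order probe, comparator, name, table. For $x,y$ of level at least $k$, let

$$\mathrm{pos}_k(x,y)=Q\bigl(r_{k-1}(x),r_{k-1}(y)\bigr)\in\mathbb F_{k-1}^2.$$

Vertices on the same side are non-adjacent. Let $x,y$ be on opposite sides, where $y$ has level $k$ and the rank of $x$ is at least that of $y$. Let $u=\mathrm{pos}_k(x,y)$. Then $x$ and $y$ are adjacent exactly in the following cases.

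- **(E1)** $y$ is a probe of index $(f,\beta)$, the rank of $x$ is strictly higher, and bit $\beta$ of the symbol $\mathrm{Enc}_k(r_k(x)_f)(u)$ is 1.
- **(E2)** $y$ is a comparator of index $f$ and value $v$, and the words $\mathrm{Enc}_k(r_k(x)_f)$ and $\mathrm{Enc}_k(v)$ agree at all positions smaller than $u$.
- **(E3)** $y$ is a name of index $f$ and value $v$, and $r_k(x)_f=v$.

When $x$ and $y$ have equal rank these conditions are symmetric, so the graph is well defined.

**Markers.** The markers $m_0,m_1,m_2,\dots$ form an induced path in this order. The marker $m_i$ is adjacent to exactly those main vertices whose level is at least $i$. We use four new types: one for $m_0$, and one for each residue of $i\geq1$ modulo 3.

The main vertices induce a bipartite graph, and so do the markers. Hence $\Gamma$ is 4-colorable.

For $T\ge1$, let $\Gamma_T$ be the finite subgraph induced by the levels $1,\dots,T$ and the markers $m_0,\dots,m_{T+1}$. Let $X^+$ and $X^-$ be the two name parts of level $T$, index 1 and shade 1. We call the edges between them *critical*. By (E3), exactly a $1/p_T$ fraction of the pairs in $X^+\times X^-$ are critical edges.

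## 3.2 Sparse Edges Cannot Be Removed

**Definition 3.2.1** (repairs): *Let $G'$ be a graph on a set $W\subseteq V(\Gamma_T)$, with the types inherited from $\Gamma_T$. A pair in $W$ is* altered *if it is adjacent in exactly one of $G'$ and $\Gamma_T$. We call $G'$ a* repair *if the following hold.*

- **(R1)** *$W$ contains all markers of $\Gamma_T$, and no pair containing a marker is altered.*
- **(R2)** *$\sum_X|X\setminus W|/|X|\le\eta$, where $X$ ranges over the parts of levels $1,\dots,T$.*
- **(R3)** *Every $x\in W$ forms an altered pair with at most $\eta|Y|$ vertices of each part $Y$.*
- **(R4)** *For every rainbow $S\subseteq W$ with $|S|\le h$, the typed graph $G'[S]$ has a faithful map to $\Gamma$.*

**Theorem 3.3** *For every $T\geq1$, every repair has an edge between $X^+$ and $X^-$.*

We stress that $\eta$ and $h$ do not depend on $T$. The maps in (R4) are unrelated to the identity: they may change both the registers and the levels.

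Fix a repair $G'$ for the rest of this section. We first single out vertices that are well supported by $W$, and show that there are many of them. We then show, level by level, that the edges asserting equality between such vertices are present in $G'$.

### 3.2.1 Ready and Linked Vertices

**Definition 3.2.2** (ready and linked vertices): *We define sets $R_k$ of lists $(r_0,\dots,r_k)$, for $0\le k\le T$. A main vertex is* $k$-ready *if it is in $W$, has a register $r_k$, and its list $(r_0,\dots,r_k)$ is in $R_k$. The set $R_0$ contains all lists.*

*Suppose that $R_{k-1}$ is defined. For a fiber $Y$ of level $k$, let $g_Y(b)$ be the fraction of $(k-1)$-ready vertices among the vertices of $Y$ with $r_{k-1}=b$.*

1. *An element $v\in\mathbb F_k$ is* live *if every comparator fiber and every name fiber of level $k$ and value $v$ has at most $1/8$ of its vertices outside $W$.*
2. *A list $(r_0,\dots,r_k)$ is* linked *if $(r_0,\dots,r_{k-1})\in R_{k-1}$, all coordinates of $r_k$ are live, and $r_{k-1}$ is typical for $g_Y$ for the following fibers $Y$ of level $k$: all probe parts, and all comparator fibers whose value is a coordinate of $r_k$. A vertex of $W$ whose registers $r_0,\dots,r_k$ form such a list is* $k$-linked.
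3. *A pair $(a,b)\in\mathbb F_k\times\mathbb F_k^*$ is* tabulated *if every table part of level $k$ has a $k$-linked vertex whose register $r_k$ begins with $a,b$.*
4. *An element $a\in\mathbb F_k$ is* usable *if $a\ne0$ and $(a,b)$ is tabulated for all but at most a $\gamma$ fraction of the $b\in\mathbb F_k^*$.*

*The set $R_k$ consists of the linked lists in which all coordinates of $r_k$ are usable.*

Note that usable elements are live. Let $\eta_k$ be the contribution of level $k$ to the sum in (R2), so that $\sum_k\eta_k\le\eta$. The point of the next claim is that the losses at the different levels only add up.

**Claim 3.2.3** *Let $1\le k\le T$.*

1. *For each fixed $r_k$, at most a $p_{k-1}^{-3}$ fraction of the vectors $r_{k-1}$ violate the typicality requirement in Definition 3.2.2.*
2. *At most an $8\eta_k$ fraction of $\mathbb F_k$ is not live.*
3. *In every probe part of level $k$, and in every comparator or name fiber of level $k$ with a live value, at least $3/4$ of the vertices are $(k-1)$-ready. Each such comparator or name fiber contains a $k$-linked vertex.*
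4. *At most a $42\eta_k$ fraction of $\mathbb F_k\times\mathbb F_k^*$ is not tabulated.*
5. *$R_k$ contains at least $7/8$ of all the lists in $\mathbb F_0^{20}\times\dots\times\mathbb F_k^{20}$.*

**Proof:** We use induction on $k$, noting that Item 5 holds for $k=0$.

The requirement in Item 1 involves at most $40hB+800h\le80hB$ fibers. By Corollary 2.3.3, it fails for at most a $5120\,hB\,p_{k-1}^{-4}\le p_{k-1}^{-3}$ fraction of the vectors. Item 2 follows by applying Markov's inequality to each part and summing.

In each fiber of Item 3, at most $1/8$ of the vertices are outside $W$, and at most $1/8$ have their list outside $R_{k-1}$. Item 3 follows from this and Item 1.

For Item 4, choose $(a,b)$ uniformly. Each of $a$, $a+b$ and $ab$ is uniform in $\mathbb F_k$, and $b$ is uniform in $\mathbb F_k^*$. So all four are live except with probability at most $(3\cdot8+16)\eta_k$. Except with probability at most $2\eta_k$, every table fiber corresponding to $(a,b)$ has at least half of its vertices in $W$. When both events occur, the fraction of $k$-linked vertices in each of these fibers is at least $\frac12-\frac18-p_{k-1}^{-3}>0$.

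By Item 4 and Markov's inequality, at most a $42\eta_k/\gamma+1/p_k$ fraction of $\mathbb F_k$ is not usable. Hence the fraction of lists outside $R_k$ is at most

$$\sum_{i=1}^k\Bigl(\frac{840\,\eta_i}{\gamma}+\frac{20}{p_i}+p_{i-1}^{-3}\Bigr)\le\frac{840\,\eta}{\gamma}+\frac{42}{p_0}\le\frac18.\qquad■$$

**Claim 3.2.4** *Let $x$ be $k$-linked, let $p=p_{k-1}$, and let $u\in\mathbb F_{k-1}^2$.*

1. *Every probe part $Y$ of level $k$ contains at least $|Y|/(2p^2)$ vertices $w$ that are $(k-1)$-ready and satisfy $\mathrm{pos}_k(x,w)=u$.*
2. *Let $z$ be $k$-linked, with $r_k(z)_f=r_k(x)_f=v$. Any two comparator parts of level $k$ on opposite sides contain $k$-linked vertices $y$ and $y'$, respectively, of value $v$, such that*
$$\mathrm{pos}_k(x,y)=\mathrm{pos}_k(y,y')=\mathrm{pos}_k(y',z)=u.$$

**Proof:** Let $Y$ be a probe part of level $k$, or a comparator fiber of level $k$ and value $v$. The vector $r_{k-1}(x)$ is typical for $g_Y$, and $\mathbb Eg_Y\ge3/4$. Hence at least a $5/(8p^2)$ fraction of the $w\in Y$ are $(k-1)$-ready and have $\mathrm{pos}_k(x,w)=u$. This proves Item 1.

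For Item 2, Claim 3.2.3(1) shows that a fraction of at least $5/(8p^2)-p^{-3}\ge1/(2p^2)$ remains when we also require $w$ to be $k$-linked. So the registers $r_{k-1}$ of the candidates for $y$ form a set of density $\mu\ge1/(2p^2)$. Similarly, using $z$, the candidates for $y'$ give a set of density $\mu'\ge1/(2p^2)$. Since $\mu\mu'p^{-2}>p^{-5}\sqrt{\mu\mu'}$, Lemma 2.3.1 provides candidates with $\mathrm{pos}_k(y,y')=u$. ■

### 3.2.2 Transferring Arithmetic

We prove Lemmas 3.2.5–3.2.8 together, by induction on $k=1,\dots,T$. For $k>1$, the first of them uses Lemma 3.2.8 for $k-1$. Each of the others uses the preceding lemmas for the same $k$.

**Lemma 3.2.5** (transfer): *Consider at most $J$ pairs $(x_i,y_i)$ of $(k-1)$-ready vertices of level at least $k$. Suppose that the set $S_0$ of all these vertices is rainbow. Then there exist $j\ge1$ and a faithful map $\phi$ from $G'[S_0]$ to $\Gamma$ with the following properties.*

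1. *Vertices of level $k$ are mapped to level $j$, and vertices of level above $k$ to levels above $j$.*
2. *For all $i,i'$, every short relation that holds between $\mathrm{pos}_k(x_i,y_i)$ and $\mathrm{pos}_k(x_{i'},y_{i'})$ over $\mathbb F_{k-1}$ also holds between $\mathrm{pos}_j(\phi x_i,\phi y_i)$ and $\mathrm{pos}_j(\phi x_{i'},\phi y_{i'})$ over $\mathbb F_{j-1}$.*

**Proof:** We enlarge $S_0$ to a rainbow set $S\subseteq W$ of at most $h$ vertices, and let $\phi$ be the map that (R4) provides for $S$. Whenever we add a main vertex we take it from a shade not used so far. This is possible because there are $h$ shades.

*The levels.* Add the markers $m_{k-1},m_k,m_{k+1}$. By their types and (R1), they are mapped to $m_{j-1},m_j,m_{j+1}$ for some $j\ge1$, and $j=1$ if and only if $k=1$. The adjacencies to these three markers are preserved. This gives Item 1, and also shows that vertices of level $k-1$ are mapped to level $j-1$.

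If $k=1$ then Item 2 is immediate, since $r_0$ is part of the type. So assume that $k\ge2$, and write $\mathbb F=\mathbb F_{k-1}$.

*Adding tables.* Consider one of the at most $J^2(2K+1)^5$ relations to be preserved. Substitute the definition of $Q$ and move the negative terms to the other side. The relation becomes an equation $P_1=P_2$ between two sums, which together have at most $41K$ terms. Each term is either the constant 1 or a product $ab$ of two coordinates of registers $r_{k-1}$ of vertices in $S_0$. At least one term is a product. All these coordinates are usable, because the vertices are $(k-1)$-ready.

Choose $\lambda,\lambda'\in\mathbb F^*$ and $\rho\in\mathbb F$ uniformly and independently. Compute $\rho+\lambda\lambda'P_1$ and $\rho+\lambda\lambda'P_2$ by the following program, which has at most $4\cdot41K=L$ operations.

- For each term $ab$, multiply the pairs $(a,\lambda)$ and $(b,\lambda')$, and then multiply the pair $(a\lambda,b\lambda')$.
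- For each term 1, multiply the pair $(\lambda,\lambda')$.
- For each of the two sums, start with $\rho$ and add the scaled terms one at a time. Each addition is applied to a pair (current sum, scaled term).

Each pair $(a,\lambda)$ or $(b,\lambda')$ fails to be tabulated with probability at most $\gamma$, by usability. Every other pair is uniform in $\mathbb F^*\times\mathbb F^*$ or in $\mathbb F\times\mathbb F^*$. By Claim 3.2.3(4), it fails to be tabulated with probability at most $84\eta\le\gamma$. Since $L\gamma<1$, we may fix $\lambda,\lambda',\rho$ so that all the pairs are tabulated. For each operation, add a $(k-1)$-linked table of level $k-1$ that holds its pair.

Do this for every relation. Let $S_1$ consist of $S_0$ and the added tables. Then $|S_1|\le n_1$, and all vertices of $S_1$ are $(k-1)$-linked.

*Adding names.* A *port* is a pair $(x,f)\in S_1\times[20]$, and its *content* is $r_{k-1}(x)_f$. All contents are live. For every two ports $(x,f)$ and $(x',f')$ with the same content $v$, use Claim 3.2.3(3) to add the following $(k-1)$-linked names of level $k-1$ and value $v$:

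- a name $y$ of index $f$, on the side opposite to $x$;
- a name $y'$ of index $f'$, on the side opposite to $x'$;
- if $y$ and $y'$ are on the same side, a name $y''$ on the other side.

This completes $S$, and $|S|\le3+n_1+3(20n_1)^2\le h$.

*Reading the image.* By Lemma 3.2.8 for $k-1$, the sequence $x,y,y',x'$ (or $x,y,y'',y',x'$) is a walk in $G'$. Its image is a walk in $\Gamma$. The inner vertices of the image are names of level $j-1$, and its ends have higher rank. By (E3), $r_{j-1}(\phi x)_f=r_{j-1}(\phi x')_{f'}$.

Hence there is a well-defined map $v\mapsto\bar v$, from the set of contents to $\mathbb F_{j-1}$, such that

$$r_{j-1}(\phi x)_f=\overline{r_{k-1}(x)_f}\qquad\text{for every port }(x,f).$$

Each added table is mapped to a table of level $j-1$. So every pair $(a,b)$ used in a program satisfies

$$\overline{a+b}=\bar a+\bar b,\qquad\overline{ab}=\bar a\,\bar b,\qquad\bar b\ne0.$$

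Return to the relation $P_1=P_2$, and let $P_1^\phi,P_2^\phi$ be the same two sums evaluated on the registers $r_{j-1}$ of the images. Following the program step by step, we see that its two results are mapped to $\bar\rho+\bar\lambda\bar\lambda'P_1^\phi$ and $\bar\rho+\bar\lambda\bar\lambda'P_2^\phi$. The results are equal, and hence so are their images. Finally, $\bar\lambda$ and $\bar\lambda'$ are nonzero, since $\lambda$ and $\lambda'$ each occur as the second member of a pair. Thus $P_1^\phi=P_2^\phi$, as required. ■

### 3.2.3 Forcing the Edges

**Lemma 3.2.6** (probes): *Let $x$ be $k$-linked, and let $w$ be a $(k-1)$-ready probe of level $k$ on the opposite side. Then the pair $xw$ is not altered.*

**Proof:** Let $p=p_{k-1}$. Fix $f\in[20]$, and let $\xi=\mathrm{Enc}_k(r_k(x)_f)$. Let $Y(u,\beta)$ be the set of $(k-1)$-ready probes $w$ of level $k$ and index $(f,\beta)$, on the side opposite to $x$, with $\mathrm{pos}_k(x,w)=u$. By Claim 3.2.4(1), this set has members of every shade.

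Take $w,w'\in Y(u,\beta)$ of different shades, and apply Lemma 3.2.5 to $(x,w)$ and $(x,w')$. The images of $w$ and $w'$ are probes of level $j$ with the same index, and they have the same position relative to $\phi x$. By (E1), either both or neither are adjacent to $\phi x$. So in $G'$ either both or neither of $w,w'$ are adjacent to $x$. Two members of the same shade can be compared through a third. Thus $x$ is adjacent in $G'$ to all of $Y(u,\beta)$ or to none of it. Define $\xi':\mathbb F_{k-1}^2\to\{0,1\}^B$ by letting bit $\beta$ of $\xi'(u)$ be 1 in the first case and 0 in the second.

We next show that $\xi'\in\mathcal C_p$. Fix $u$. For every $\beta$, pick one probe from $Y(u,\beta)$ and one from each $Y(A_iu,\beta)$, with all $J$ probes having distinct shades. Apply Lemma 3.2.5 to the pairs they form with $x$. There is a position $u^*$ such that the images of these pairs have positions $u^*$ and $A_iu^*$, respectively. Let $\xi^*=\mathrm{Enc}_j(r_j(\phi x)_f)$. By faithfulness and (E1), we have $\xi'(u)=\xi^*(u^*)$ and $\xi'(A_iu)=\xi^*(A_iu^*)$ for all $i$. Since $\xi^*$ passes the check (2.2) at $u^*$, the word $\xi'$ passes it at $u$.

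Suppose that $\xi'\ne\xi$. By Lemma 2.2.1, there is a $\beta$ such that the two words differ in bit $\beta$ at $p^2/(8B)$ or more positions. Let $Y$ be a probe part of level $k$ and index $(f,\beta)$ on the side opposite to $x$. By Claim 3.2.4(1), $x$ forms an altered pair with at least $|Y|/(16B)>\eta|Y|$ vertices of $Y$. This contradicts (R3). Hence $\xi'=\xi$, and the lemma follows. ■

**Lemma 3.2.7** (comparators): *Let $x$ be $k$-linked. Let $z$ be a $k$-linked comparator of level $k$ on the opposite side, with index $f$ and value $r_k(x)_f$. Then $xz$ is an edge of $G'$.*

**Proof:** We treat all such pairs together, by induction on the position $u'=\mathrm{pos}_k(x,z)$.

Suppose that $u'=(0,0)$. Apply Lemma 3.2.5 to $(x,z)$. The image pair has position $(0,0)$, and so it is an edge by (E2). Hence $xz$ is an edge of $G'$.

Otherwise let $u$ be the predecessor of $u'$. We pick the following vertices, each from a shade not used before.

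- By Claim 3.2.4(2), pick $k$-linked comparators $y,y'$ of level $k$, index $f$ and value $r_k(x)_f$. We take $y$ on the side of $z$ and $y'$ on the side of $x$, with the pairs $xy$, $yy'$ and $y'z$ all having position $u$. By the induction hypothesis, these three pairs are edges of $G'$.
- By Claim 3.2.4(1), pick for each $\beta$ two $(k-1)$-ready probes $w_\beta,w'_\beta$ of level $k$ and index $(f,\beta)$. We take them opposite to $x$ and to $z$, respectively, with $\mathrm{pos}_k(x,w_\beta)=\mathrm{pos}_k(z,w'_\beta)=u$. By Lemma 3.2.6, $xw_\beta$ is an edge of $G'$ if and only if $zw'_\beta$ is.

Apply Lemma 3.2.5 to the $2B+4\le J$ pairs $xz$, $xy$, $yy'$, $y'z$, $xw_\beta$ and $zw'_\beta$. The images of all but the first have a common position $u^*$, and $\mathrm{pos}_j(\phi x,\phi z)$ follows $u^*$.

Consider the words $\mathrm{Enc}_j(r_j(\phi x)_f)$ and $\mathrm{Enc}_j(r_j(\phi z)_f)$. Applying (E2) along the walk $\phi x,\phi y,\phi y',\phi z$ shows that they agree at all positions smaller than $u^*$. Applying (E1) to the probes shows that they agree at $u^*$. By Eq. (2.3), they agree at all positions smaller than $\mathrm{pos}_j(\phi x,\phi z)$. So $\phi x$ and $\phi z$ are adjacent by (E2), and hence $xz$ is an edge of $G'$. ■

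**Lemma 3.2.8** (names): *Let $z$ be a $k$-linked name of level $k$, with index $f$ and value $v$. Let $x$ be a $k$-linked vertex on the opposite side, of rank at least that of $z$, with $r_k(x)_f=v$. Then $xz$ is an edge of $G'$.*

**Proof:** Pick comparators $y,y'$ as in the previous proof, this time for the last position $u=(-1,-1)$. By Lemma 3.2.7, the pairs $xy$, $yy'$ and $y'z$ are edges of $G'$. Apply Lemma 3.2.5 to these three pairs. Their images are edges with position $(-1,-1)$. By (E2), the codewords $\mathrm{Enc}_j(r_j(\phi x)_f)$ and $\mathrm{Enc}_j(r_j(\phi z)_f)$ differ in at most one position. By Lemma 2.2.1 they are equal, and so $r_j(\phi x)_f=r_j(\phi z)_f$. Thus $\phi x$ and $\phi z$ are adjacent by (E3), and hence $xz$ is an edge of $G'$. ■

This completes the induction on $k$.

**Proof of Theorem 3.3:** By Claim 3.2.3, some $v\in\mathbb F_T$ is live, and each of $X^+$ and $X^-$ has a $T$-linked vertex of value $v$. By Lemma 3.2.8, these two vertices are adjacent in $G'$. ■

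## 3.3 Proof of Theorem 3.1

Let $H$ be $h$-generic. We attach partial copies of $H$ to $\Gamma_T$, so that any violation of (R4), and any edge between $X^+$ and $X^-$, completes one of them.

Let $F_1,\dots,F_\ell$ list, up to isomorphism, the rainbow typed graphs on at most $h$ vertices that have no faithful map to $\Gamma$. The list is finite and does not depend on $T$. Let $F_0$ be a single edge. For each $i$, identify $F_i$ (ignoring its types) with an induced subgraph of $H$.

For $v\in V(F_i)$ we define a set $U_i(v)\subseteq V(\Gamma_T)$. If $i\ge1$, it consists of the vertices having the type of $v$. For the two ends of $F_0$ we take $X^+$ and $X^-$. For a fixed $i$, these sets are pairwise disjoint.

The untyped graph $\Lambda_T$ is obtained from $\Gamma_T$ as follows. For each $0\le i\le\ell$, add a separate copy $H_i$ of $H-V(F_i)$. For each $v\in V(F_i)$, join every vertex of $U_i(v)$ to those vertices of $H_i$ that are neighbors of $v$ in $H$. No other edges are added.

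**Claim 3.3.1** *The image of every faithful map $\phi$ from $H$ to $\Lambda_T$ contains both ends of a critical edge.*

**Proof:** Let $S=\phi^{-1}(V(\Gamma_T))$. Since $\Gamma_T$ is 4-colorable, so is $H[S]$. We use the three items of Definition 2.1.2. As $H-S$ is connected, it is mapped into a single $H_i$. As $H_i$ is a copy of an induced subgraph of $H$, every vertex of $H-S$ is mapped to its own copy. In particular, $V(F_i)\subseteq S$.

Let $v\in V(F_i)$. Among the copies of the vertices of $H-S$, the neighbors of $\phi(v)$ are the copies of $\mathrm{Nb}(v)\setminus S$. This set is nonempty, so $\phi(v)\in U_i(v')$ for some $v'\in V(F_i)$. Then $\mathrm{Nb}(v')\setminus S=\mathrm{Nb}(v)\setminus S$, and so $v'=v$.

If $i\ge1$, then $\phi$ restricts to a faithful map of the typed graph $F_i$ to $\Gamma$, which does not exist. Hence $i=0$, and $\phi$ maps $F_0$ onto a critical edge. ■

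From now on we regard each marker, and each vertex of each $H_i$, as a part of size one. The number of parts of $\Lambda_T$ is then $t=C_1T+C_H$, where $C_1$ is an absolute constant and $C_H$ depends only on $H$. Let $X_x$ denote the part containing $x$, and define a distribution on $V(\Lambda_T)$ by

$$\omega(x)=\frac1{t\,|X_x|}.$$

For $\psi:[N]\to V(\Lambda_T)$, let $G_\psi$ be the graph on $[N]$ for which $\psi$ is faithful. We call $\psi$ *balanced* if $\frac12\omega(x)N\le|\psi^{-1}(x)|\le2\omega(x)N$ for all $x$. Balanced maps exist for all large $N$.

**Lemma 3.3.2** *If $\psi$ is balanced and $8t^2\epsilon\le\eta^2$, then $G_\psi$ is $\epsilon$-far from being induced $H$-free.*

**Proof:** Suppose that an induced $H$-free graph $G^*$ differs from $G_\psi$ in at most $\epsilon N^2$ pairs. Choose one vertex from each set $\psi^{-1}(x)$, uniformly and independently. The subgraph of $G^*$ on the chosen vertices is an induced $H$-free graph, which we view as a graph $G''$ on $V(\Lambda_T)$. Call a pair altered if $G''$ and $\Lambda_T$ differ on it, and let

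$$e(x)=\sum_{y:\ xy\text{ altered}}\frac1{|X_y|},\qquad Z=\sum_x\frac{e(x)}{|X_x|}.$$

Consider a pair on which $G^*$ and $G_\psi$ differ, and which lies over distinct vertices $x,y$. It is chosen with probability at most $4t^2|X_x||X_y|/N^2$, and it then contributes $2/(|X_x||X_y|)$ to $Z$. Hence $\mathbb EZ\le8t^2\epsilon\le\eta^2$. Fix a choice with $Z\le\eta^2$.

Let $W'=\{x:e(x)\le\eta\}$. By Markov's inequality, $\sum_{x\notin W'}1/|X_x|\le\eta<1$. Therefore $W'$ contains all parts of size one. Furthermore, no $x\in W'$ forms an altered pair with such a part, since this would give $e(x)\ge1$. So the subgraph $G'$ of $G''$ induced by $W=W'\cap V(\Gamma_T)$ satisfies (R1), (R2) and (R3).

Suppose that a set $S$ violates (R4). Then $G'[S]$ is isomorphic, as a typed graph, to some $F_i$ with $i\ge1$. The vertex playing the role of $v$ lies in $U_i(v)$, and no pair in $W'$ that meets $H_i$ is altered. Hence $S\cup V(H_i)$ induces $H$ in $G''$, which is impossible. Thus $G'$ is a repair.

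By Theorem 3.3, $G'$ has an edge between $X^+$ and $X^-$. Together with $H_0$, this edge induces $H$ in $G''$, a contradiction. ■

Now let $c=\eta/(3(C_1+1))$ and $T=\lfloor c/\sqrt\epsilon\rfloor$. For small enough $\epsilon$ we have $T\ge C_H$. Then $t\le(C_1+1)T$, and so $8t^2\epsilon\le\eta^2$. Note also that $p_T\ge p_{T-1}\ge\mathrm{tow}(T)=M$.

Let $G=G_\psi$ for a balanced $\psi$. By Lemma 3.3.2, $G$ is $\epsilon$-far from being induced $H$-free. By Claim 3.3.1, every induced copy of $H$ in $G$ contains an edge lying over a critical edge. The number of such edges is at most

$$4N^2\sum_{xy\text{ critical}}\omega(x)\omega(y)=\frac{4N^2}{t^2p_T}\le\frac{N^2}{M}.$$

■ **(Theorem 3.1)**

## 3.4 Proof of Theorem 3.2

We use a standard birthday argument. Keep $T$ as above, and let $p=p_T$ and $s=\lceil\sqrt p/10\rceil$. Consider two ways of choosing $\psi$ at random.

- In the *first experiment*, the labels $\psi(1),\dots,\psi(N)$ are drawn independently from $\omega$.
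- In the *second experiment*, a pool $z_1,\dots,z_s$ is drawn independently from $\omega$. Each vertex then picks an independent uniform index $i\in[s]$ and receives the label $z_i$.

For large $N$, the first experiment produces a balanced map with probability at least $0.99$. By Lemma 3.3.2, a tester therefore accepts $G_\psi$ with probability less than $0.35$.

In the second experiment, the pool contains both ends of a critical edge with probability at most $\binom s2\cdot\frac2{t^2p}\le0.01$. When it does not, $G_\psi$ is induced $H$-free by Claim 3.3.1. So the tester accepts with probability at least $0.66$.

A tester making $q$ queries touches at most $2q$ vertices. In both experiments, draw the label of a vertex when the vertex is first touched. In the second experiment, as long as no index repeats, these labels are independent samples from $\omega$. The two executions can thus be coupled so that they differ with probability at most $\binom{2q}2/s\le2q^2/s$. It follows that $2q^2/s\ge0.3$, and so

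$$q\ \ge\ \frac{p_T^{1/4}}{10}\ \ge\ \frac{2^{p_{T-1}/4}}{10}\ \ge\ p_{T-1}\ \ge\ M.$$

■ **(Theorem 3.2)**

## 3.5 Various Comments

MEETING THE COPIES VS. REMOVING THEM. If the copies need not be induced, then deleting a set of edges that meets all of them makes the graph $H$-free. Theorem 3.1 shows that, for induced copies of a generic $H$, the density of such a set may be smaller than the distance by a tower-type factor. This also explains why our method says nothing about the triangle removal lemma. The argument depends on the deletion of edges creating new copies.

APPROXIMATION. An algorithm that approximates the distance from induced $H$-freeness to within $\epsilon/3$ yields an $\epsilon$-tester. Hence, under the hypotheses of Theorem 3.2, it also needs $M$ queries. In contrast, the density of the maximum cut can be approximated with $\mathrm{poly}(1/\epsilon)$ queries [GGR96].

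WHAT REMAINS OPEN. We have not determined the exponent of $1/\epsilon$ in the height of the tower; we have shown only that it is at least $1/2$. It would also be interesting to know whether some small graph $H$ requires a tower.

# Appendix A. Technical Appendix

## A.1 Almost Every Graph Is Generic

**Proof of Proposition 2.1:** Let $H$ be a uniformly random graph on $n$ vertices. With probability tending to 1, it has the following four properties.

- **(a)** Every graph on at most $h$ vertices is an induced subgraph of $H$.
- **(b)** Every independent set has fewer than $n/40$ vertices.
- **(c)** Any two distinct vertices have at least $n/5$ common neighbors, and at least $n/5$ other vertices are adjacent to exactly one of the two.
- **(d)** No two disjoint sets of $s=\lceil n/60\rceil$ vertices induce isomorphic subgraphs.

For (a), consider $\lfloor n/h\rfloor$ disjoint sets of $h$ vertices, which induce independent random graphs. Property (b) fails with probability at most $2^n\cdot2^{-\Omega(n^2)}$. Property (c) follows from a Chernoff bound and a union bound over the pairs. Property (d) fails with probability at most $n^{2s}2^{-\binom s2}$.

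Assume (a)–(d), and let $H[S]$ be 4-colorable. By (b), $|S|<n/10$. Items 1 and 2 of Definition 2.1.2 now follow from (c).

For Item 3, let $\phi$ be a faithful map from $H-S$ to $H$. By Item 1 it is injective. Let $V'$ be the set of vertices $v$ of $H-S$ with $\phi(v)\ne v$, and suppose that $V'$ is nonempty.

*Case 1: $|V'|<n/20$.* Then $\phi$ fixes all but fewer than $3n/20$ vertices of $H$. For $v\in V'$, the distinct vertices $v$ and $\phi(v)$ have the same adjacency to every fixed vertex. This contradicts (c).

*Case 2: $|V'|\ge n/20$.* Say that two vertices of $V'$ conflict if $\phi$ maps one to the other. Since $\phi$ is injective, each vertex is in at most two conflicts. So $V'$ has a conflict-free subset $V''$ of size at least $|V'|/3\ge n/60$. The sets $V''$ and $\phi(V'')$ are disjoint and induce isomorphic subgraphs. This contradicts (d).

Hence $\phi$ is the inclusion, and $H$ is $h$-generic. ■
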